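\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\allowdisplaybreaks
\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{ass}{Assumption}
\newtheorem{defin}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{ex}{Example}
\newcommand{\pf}{\noindent\textsc{Proof. }}
\newcommand{\epf}{\hfill$\Box$\medskip}

\begin{document}

\title{\textsc{The Limits of the First-Order Approach to Screening with Discrete Contracts}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Francetich and Schipper (2026) study screening with $m$ types, integer quantities up to $b$, and integer transfers. Their marginal costs are offset from the integers by less than $1/b$, and each type has at most two optimal quantities. We allow offsets up to $\kappa/b$. We keep linear costs and their assumptions on valuations and beliefs, and we keep offsets below the reciprocal of the highest virtual cost. With a common offset that is the reciprocal of an integer, the worst-case number of optimal quantities of one type, over all $\kappa$, lies between $2m$ and $2m+2$. With type-specific offsets it is $2^{\Theta(\min\{m,\kappa\})}$ for $\kappa\geq5$. Type-specific offsets of order $(\log b)/b$ can already make $\Omega(b/\log b)$ consecutive quantities optimal for the most efficient type. Type-specific offsets can also give him $2^m-2$ rationalizable quantities, or make a unique optimal menu impossible to verify from fewer than $2^m-1$ values of the valuation. With such offsets and data written in binary, deciding whether there is distortion at the top is NP-hard, even for a uniform belief and a quadratic valuation.
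\end{abstract}

\section{Introduction}

A principal (she) buys a good from an agent (he) who alone knows his marginal cost. As in Mussa and Rosen (1978) and Baron and Myerson (1982), she lets him pick from a menu, but her contracts must specify whole units and whole dollars. Francetich and Schipper (2026), henceforth FS, show that marginal analysis can survive these indivisibilities. In their model, quantities run up to $b$ and the marginal costs are $i-1/\gamma$ for $i=1,\ldots,m$. The problem splits into one first-order condition per type.

The split depends on the inequality $\gamma>b$. It says that rounding a marginal cost up to the next integer overpays the agent by less than a dollar, even on the largest possible order. Any fixed positive offset violates this condition once orders are large enough. We therefore let each type have his own offset, write $\kappa$ for the largest overpayment in dollars, and ask how the conclusions of FS deteriorate as $\kappa$ grows. Costs remain linear, and we retain all their assumptions on the valuation and the belief. We also retain one consequence of $\gamma>b$: offsets stay below the reciprocal of the highest virtual cost. We examine four conclusions.

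The first is that a type has at most two optimal quantities. If we keep the common offset of FS and only drop $\gamma>b$, the worst case lies between $2m$ and $2m+2$. With type-specific offsets, the worst case $N(m,\kappa)$ satisfies
\[
\min\{2^m,\,2^{(\kappa-4)/3}\}\ \leq\ N(m,\kappa)\ \leq\ \min\{4^m,\,2\cdot30^{\kappa}\}.
\]
A bounded overpayment thus gives bounded multiplicity, however many types and quantities there are, but the bound has to be exponential. If $\kappa=o(\log b)$, a type has $b^{o(1)}$ optimal quantities. With $\kappa<6\log_2b$, we construct problems where he has at least $b/(3\log_2b)$ consecutive ones.

The second conclusion is that all rationalizable menus award the most efficient type the same quantity. With type-specific offsets he can have $2^m-2$ rationalizable quantities, all supported by beliefs arbitrarily close to any given full-support, strictly log-concave belief. No type is ever indifferent between two contracts in this example.

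The third is that optimality can be checked locally, from $3m$ values of the valuation. With type-specific offsets, $O(m4^m)$ values always suffice, but $2^m-1$ may be necessary even when the optimal menu is unique. This lower bound needs no complexity assumption, and it applies to any optimality condition stated in terms of values or discrete derivatives of the valuation.

The last is that optimal menus are easy to find. With type-specific offsets and data in binary, it is NP-hard to decide whether the most efficient type receives his efficient quantity. This holds for a uniform belief and a quadratic valuation.

One mechanism drives these examples. When the offset of a type is $1/g$, the principal saves a dollar for every $g$ units that separate his quantity from the next type's. If her valuation is nearly linear over the relevant ranges, she makes each such step a multiple of the corresponding $g$. She then looks for the point of a lattice that is closest to her ideal allocation. We arrange the offsets and the curvature so that the lattice is rectangular and the ideal allocation is the center of a cell. All $2^m$ corners of that cell are optimal.

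The closest earlier work is Appendix D of FS. It notes that non-integer costs turn screening into a dynamic program, and it gives examples of a non-monotone relaxed solution and of a one-unit upward distortion at the top. It does not bound multiplicity or complexity, and we know of no such bounds elsewhere for this model.

Our results also relate to the theory of optimality conditions under indivisibilities (Scarf, 1986). The bounds of order $4^m$ use standard tools: a parity argument, and the theorem of Doignon (1973), Bell (1977), and Scarf (1977). Baes, Oertel, and Weismantel (2016) and Basu et al.\ (2017) use that theorem to obtain certificates of exponential size for general convex integer programs. Our contribution is that exponential size already occurs in one-dimensional screening. Similarly, hardness is known for single-agent design with unstructured types (Conitzer and Sandholm, 2004), for multidimensional pricing (Chen et al., 2014), and for integer programs whose constraints form a path (Bria\'nski et al., 2025). None of these covers a single good with linear costs. We also borrow midpoint rounding from discrete convex analysis (Murota, 2003) and a weighted form of the Helmert transformation from statistics (Lancaster, 1965).

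Section~\ref{s:model} sets up the model. Section~\ref{s:mult} counts optimal quantities, Section~\ref{s:rat} turns to rationalizability, and Section~\ref{s:comp} treats verification and computation. Section~\ref{s:disc} compares the results and states their limits. Appendix~\ref{a:tools} proves two tools used in the constructions, and Appendix~\ref{a:common} handles common offsets.

\section{Model}\label{s:model}

A contract consists of a quantity $q\in D:=\{0,\ldots,b\}$ and a transfer $t\in\{0,\ldots,mb\}$.\footnote{FS draw transfers from $D$, but their transfer formulas treat the upper bound as slack. Our bound never restricts the principal. Theorem~\ref{t:sums} holds for every sufficiently large $b$, so its optimal transfers can also be placed inside $D$.} It gives the principal $v(q)-t$ and gives an agent of type $\theta_i$ the payoff $t-\theta_iq$. The outside option is $(0,0)$. The types are
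\[
\theta_i=i-\varepsilon_i,\qquad 0\leq\varepsilon_i<1,\qquad i=1,\ldots,m.
\]
We call $\varepsilon_i$ the \emph{offset} of type $i$ and put
\[
\gamma:=1/\max_i\varepsilon_i,\qquad \kappa:=b/\gamma.
\]
In FS, all offsets equal $1/\gamma$, with $\gamma\in\mathbb N\cup\{\infty\}$ and $\kappa<1$.

Write $\Delta^+v(q):=v(q+1)-v(q)$ and $\Delta^-v(q):=v(q)-v(q-1)$. The principal assigns probability $p_i$ to $\theta_i$. Let $F_i:=p_1+\cdots+p_i$, with $F_0:=0$, and let $\varphi_i:=i+F_{i-1}/p_i$ be the virtual cost computed from the integers $1,\ldots,m$.

\begin{ass}\label{as:v} The valuation has $v(0)=0$ and satisfies:
\begin{enumerate}
\item $\Delta^+v(q)>0$ and $\Delta^+v(q)\neq1$ for $0\leq q<b$;
\item $-1\leq\Delta^+v(q)-\Delta^-v(q)<0$ for $0<q<b$;
\item $\Delta^+v(b-1)<1$.
\end{enumerate}
\end{ass}

\begin{ass}\label{as:p} The belief has full support and is log-concave, that is, $p_i^2\geq p_{i-1}p_{i+1}$ for $1<i<m$. Moreover, $\varphi_m<\Delta^+v(0)$ and $\varphi_m<\gamma$.
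\end{ass}

A problem is \emph{admissible} if it satisfies both assumptions. Assumption~\ref{as:v} collects Assumptions 1--4 of FS, and $\varphi_m<\Delta^+v(0)$ is their no-shutdown condition. These imply $\varphi_m<b$ (FS, Section 6), so $\varphi_m<\gamma$ is weaker than their $b<\gamma$. We will often use
\begin{equation}\label{e:phi}
\varphi_{i+1}-\varphi_i>1,\qquad F_i/p_i\leq\varphi_i,\qquad F_i/p_{i+1}\leq\varphi_{i+1}.
\end{equation}
The first inequality holds for every full-support log-concave belief (FS, Corollary C1). The others follow from the definition of $\varphi_i$.

An \emph{optimal menu} is a list of contracts $(q_i,t_i)_{i=1}^m$ that maximizes $\sum_ip_i(v(q_i)-t_i)$ subject to
\[
\mathrm{IC}_{i,j}:\ t_i-\theta_iq_i\geq t_j-\theta_iq_j,\qquad \mathrm{PC}_i:\ t_i-\theta_iq_i\geq0.
\]
A quantity is \emph{optimal for type $i$} if some optimal menu awards it to him.

\section{Multiplicity of Optimal Quantities}\label{s:mult}

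We first reduce the problem to a choice of quantities and bound multiplicity from above. We then construct the examples that give the lower bound.

\subsection{Constraint Simplification and Upper Bounds}

For $q\in D^m$, put $q_{m+1}:=0$ and define
\[
d_i:=q_i-q_{i+1},\qquad k_i:=\lfloor\varepsilon_id_i\rfloor.
\]
Call $q$ \emph{monotone} if every $d_i\geq0$. Since $\lceil\theta_id_i\rceil=id_i-k_i$, the number $k_i$ counts the dollars that the offset saves on step $i$.

\begin{lem}\label{l:reduce} Under a full-support belief, the optimal menus are those in which $t_i=\sum_{j\geq i}\lceil\theta_jd_j\rceil$ and $q$ maximizes
\begin{equation}\label{e:Pi}
\Pi(q):=\sum_{i=1}^mp_i\big(v(q_i)-\varphi_iq_i\big)+\sum_{i=1}^mF_ik_i
\end{equation}
over the monotone vectors in $D^m$.
\end{lem}

\pf Adding IC$_{i,i+1}$ and IC$_{i+1,i}$ gives monotonicity. With $t_{m+1}:=0$, the constraints IC$_{i,i+1}$ and PC$_m$ give $t_i-t_{i+1}\geq\lceil\theta_id_i\rceil$. So the stated transfers are lower bounds.

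They are also feasible. They do not exceed $mb$, and $\theta_id_j\leq\lceil\theta_jd_j\rceil$ for $i\leq j$, while $\lceil\theta_jd_j\rceil\leq jd_j\leq\theta_id_j$ for $i>j$. Starting from the outside option, type $i$ therefore weakly gains from every step $j\geq i$ and weakly loses from every step $j<i$. Finally, the expected transfer is $\sum_iF_i(id_i-k_i)=\sum_ip_i\varphi_iq_i-\sum_iF_ik_i$. \epf

From now on we identify a menu with its quantities. Note that $\sum_ik_i\leq\kappa$. For $\kappa<1$ the last sum in~\eqref{e:Pi} vanishes, and we recover the objective of FS. In general, their bound of two holds once the savings are fixed.

\begin{lem}\label{l:same} If two optimal menus $q,q'$ of an admissible problem have the same vector $k$, then $|q_i-q_i'|\leq1$ for all $i$.
\end{lem}

\pf Let $q^+$ and $q^-$ be $(q+q')/2$ with every coordinate rounded up and down, respectively. The $i$th step of either vector is an integer within $1/2$ of $(d_i+d_i')/2$, so it lies between $d_i$ and $d_i'$. Both vectors are therefore monotone and have savings $k$. If some $|q_i-q_i'|\geq2$, strict concavity gives $\Pi(q^+)+\Pi(q^-)>\Pi(q)+\Pi(q')$, a contradiction. \epf

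\begin{prop}[Upper bounds]\label{p:upper} An admissible problem has at most $4^m$ optimal menus, and each type has at most $2\cdot30^\kappa$ optimal quantities.
\end{prop}

\pf Suppose two distinct optimal menus agree modulo 2 in all $2m$ quantities and transfers. Their midpoint is integral and feasible. Their quantities differ by Lemma~\ref{l:reduce}, so the midpoint is strictly better. This proves the first claim.

For the second, by Lemma~\ref{l:same} it suffices to show that at most $30^\kappa$ vectors $k$ occur in optimal menus. We may assume $\gamma<\infty$. With $\varphi_{m+1}:=\infty$, let
\[
X_i:=\{x\in\{1,\ldots,b\}:\varphi_i-2<\Delta^-v(x)<\varphi_{i+1}+2\}.
\]
If $X_i$ meets $X_j$ with $i<j$, then $\varphi_j-\varphi_{i+1}<4$, and so $j-i\leq4$ by~\eqref{e:phi}. Hence $\sum_i|X_i|\leq5b$.

Let $q$ be optimal with $k_i\geq1$, so that $d_i\geq\gamma$. Among the units $x=q_{i+1}+1,\ldots,q_i$, let $\alpha$ be the number with $\Delta^-v(x)\leq\varphi_i-2$ and $\beta$ the number with $\Delta^-v(x)\geq\varphi_{i+1}+2$. By concavity, these are the highest $\alpha$ and the lowest $\beta$ units. If $i=m$, then $\beta=0$.

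Lower $q_i$ by $\alpha$ and raise $q_{i+1}$ by $\beta$. The result is monotone, and no step other than $d_i$ shrinks. By~\eqref{e:phi} and $\varphi_m<\gamma$, the first sum in~\eqref{e:Pi} rises by at least
\[
2\alpha p_i+2\beta p_{i+1}\geq2(\alpha+\beta)F_i/\gamma.
\]
The second sum falls by at most $F_ik_i\leq F_id_i/\gamma$. Optimality forces $\alpha+\beta\leq d_i/2$, and so $|X_i|\geq\gamma/2$.

Thus every optimal $k$ is supported on one fixed set of $n\leq10\kappa$ indices and has sum at most $\kappa$. The number of such vectors is at most
\[
\sum_{k\in\mathbb Z_{\geq0}^n}11^{\kappa-k_1-\cdots-k_n}=11^\kappa(11/10)^n\leq(11e)^\kappa\leq30^\kappa.
\]
\epf

On the type space of FS, multiplicity grows only linearly in $m$.

\begin{prop}[Common offsets]\label{p:common} In an admissible problem where all offsets equal $1/\gamma$ for an integer $\gamma$, each type has at most $2m+2$ optimal quantities. For every $m$ and every full-support log-concave $p$, some problem of this kind has a type with $2m$ optimal quantities.
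\end{prop}

\pf See Appendix~\ref{a:common}. \epf

\subsection{Exponentially Many Optimal Quantities}

Our examples use offsets $\varepsilon_i=e_i/g_i+\tau$, where $e_i$ and $g_i$ are positive integers and $0\leq\tau<1/(b\max_ig_i)$. For $1\leq d\leq b$ we have
\[
e_id/g_i\leq\varepsilon_id<(e_id+1)/g_i,
\]
so $\tau$ does not affect $\lfloor\varepsilon_id\rfloor$. Its only role is that, when $\tau>0$, the number $\theta_id$ is never an integer. No type is then indifferent between two distinct contracts.

Writing $\langle\cdot\rangle$ for the fractional part, we can restate~\eqref{e:Pi} as
\begin{equation}\label{e:frac}
\Pi(q)=\sum_ip_i\big(v(q_i)-\psi_iq_i\big)-\sum_iF_i\left\langle\frac{e_id_i}{g_i}\right\rangle,\qquad
\psi_i:=\varphi_i-\frac1{p_i}\left(\frac{F_ie_i}{g_i}-\frac{F_{i-1}e_{i-1}}{g_{i-1}}\right).
\end{equation}
Terms with index 0 are omitted. The next theorem turns the optimal quantities of the most efficient type into a set of subset sums.

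\begin{theo}[Subset sums]\label{t:sums} Let $p$ be a full-support log-concave belief, and let $w_1,\ldots,w_m$ be positive integers with $w_m\geq4\varphi_m$. Put $g_i:=w_i+\cdots+w_m$. Take any integer $b\geq g_1+3\sum_ig_i$, any $0\leq\tau<1/(bg_1)$, and the offsets $\varepsilon_i=1/g_i+\tau$. Then there is a valuation for which the problem is admissible and has exactly $2^m$ optimal menus $q^S$, indexed by $S\subseteq\{1,\ldots,m\}$, with
\[
q_1^S=q_1^{\emptyset}+\sum_{i\in S}w_i.
\]
\end{theo}

\pf \textbf{The valuation.} Take $e_i=1$ in~\eqref{e:frac}. Since $F_i/g_i$ increases in $i$, \eqref{e:phi} gives $0<\varphi_i-\psi_i\leq\varphi_m/g_m\leq1/4$. Also $\varepsilon_i<2/g_m$, so $\gamma>\varphi_m$. Define centers
\[
z_{m+1}:=0,\qquad z_i:=z_{i+1}+3g_i\quad(2\leq i\leq m),\qquad z_1:=z_2+\tfrac52g_1,
\]
and intervals $W_1:=[z_1-g_1/2,z_1+g_1/2]$ and $W_i:=[z_i-g_i,z_i+g_i]$ for $i\geq2$. These intervals have integer endpoints. Every gap they leave in $[0,b]$ has length at least $g_m\geq\varphi_m+2$.

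Let $a_1:=1/g_1$ and $a_i:=1/g_i-1/g_{i-1}>0$ for $i\geq2$. For small $\eta>0$, apply Lemma~\ref{l:val} with $c_i=\eta a_i/p_i$. The resulting problem is admissible. Write $x_i:=q_i-z_i$ for $i\leq m+1$. By~\eqref{e:frac}, the principal minimizes
\[
\Lambda(q):=\sum_ip_iL_i(q_i)+\sum_iF_i\langle d_i/g_i\rangle,
\]
where $p_iL_i(q_i)\geq\eta a_ix_i^2$, with equality if $q_i\in W_i$.

\medskip\noindent\textbf{The lattice.} Put $y_0:=0$ and
\[
y_i:=\sum_{j\leq i}\frac{x_j-x_{j+1}}{g_j}=\sum_{j\leq i}\frac{d_j}{g_j}-3i+\frac12\qquad(1\leq i\leq m).
\]
Lemma~\ref{l:helmert}, with $A_i=1/g_i$, gives
\begin{equation}\label{e:box}
\sum_ia_ix_i^2=\sum_iw_iy_i^2,\qquad x_1=\sum_iw_iy_i.
\end{equation}

\noindent\textbf{The menus.} Let $q^S$ be the vector with $y_i=1/2$ for $i\in S$ and $y_i=-1/2$ otherwise. Then $d_1/g_1\in\{2,3\}$ and $d_i/g_i\in\{2,3,4\}$ for $i\geq2$, so $q^S$ is integral and monotone. Summation by parts gives $x_i=\sum_{j\geq i}w_jy_j-g_iy_{i-1}$, so $q_i^S\in W_i$. Hence $\Lambda(q^S)=\eta g_1/4$ for every $S$.

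Now take $\eta<4p_1/g_1^2$ and any monotone $q$. If some $d_i$ is not a multiple of $g_i$, then $\Lambda(q)\geq p_1/g_1>\eta g_1/4$. Otherwise $y_1,\ldots,y_m$ lie in $\mathbb Z+\frac12$, and
\[
\Lambda(q)\geq\eta\sum_iw_iy_i^2\geq\eta g_1/4.
\]
Equality requires $y_i=\pm1/2$ for all $i$. So the $q^S$ are exactly the optimal menus, and~\eqref{e:box} gives the formula for $q_1^S$. \epf

\begin{ex} Take two equally likely types and $w=(6,12)$. Then $g=(18,12)$, $z=(81,36)$, and we may take $b=108$. The optimal quantity vectors are $(72,36)$, $(78,24)$, $(84,48)$, and $(90,36)$. Each has $x_1^2/18+x_2^2/36=9/2$. \hfill$\Box$
\end{ex}

\begin{ex}\label{x:binary} Take $m\geq7$ equally likely types, so that $\varphi_m=2m-1$. Let $w_i=2^{i-1}$ and $b=(3m-2)2^m+2$. The hypotheses of Theorem~\ref{t:sums} hold, and $\kappa<6m<6\log_2b$. The most efficient type has $2^m\geq b/(3\log_2b)$ optimal quantities, and they are consecutive integers. \hfill$\Box$
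\end{ex}

Let $N(m,\kappa)$ be the largest number of optimal quantities of a single type among admissible problems with at most $m$ types and $b/\gamma\leq\kappa$.

\begin{theo}[Worst-case multiplicity]\label{t:order} For all $m\geq1$ and $\kappa\geq0$,
\[
\min\{2^m,\,2^{(\kappa-4)/3}\}\leq N(m,\kappa)\leq\min\{4^m,\,2\cdot30^\kappa\}.
\]
\end{theo}

\pf The upper bound is Proposition~\ref{p:upper}. The lower bound is trivial for $\kappa\leq4$. Otherwise, let $n$ be the largest integer with $n\leq m$ and $3n+1<\kappa$. Then $n\geq\min\{m,(\kappa-4)/3\}$.

Apply Theorem~\ref{t:sums} to $n$ equally likely types, with $w_i=2^{i-1}$ for $i<n$, with $\tau=0$, and with the smallest permitted $b$. As $w_n\to\infty$, we have $b/\gamma\to3n+1$. For large $w_n$, therefore, $b/\gamma\leq\kappa$ and the $2^n$ subset sums are distinct. \epf

\section{Rationalizable Menus}\label{s:rat}

The ties in Theorem~\ref{t:sums} occur at one belief. FS dispose of ties by asking that a menu remain a best reply on an open set of beliefs. We show that at least $2^m-2$ of our menus pass this test.

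Their concept, $\Delta$-O rationalizability, confines the principal's belief over types to the open set $\Delta^{FSLN}$ of full-support, strictly log-concave beliefs with $\varphi_m<\Delta^+v(0)$. In each round, the agent keeps the strategies that choose optimally from every menu. The principal keeps a surviving menu if it is a best reply to every belief in some family. These beliefs must be concentrated on the agent's surviving strategies, and their marginals over types must form a nonempty open subset of $\Delta^{FSLN}$.

Suppose that no type is indifferent between distinct contracts. We can then argue as FS do in their Theorem 2. The first round leaves the agent one strategy. It removes no menu, since the principal may believe that he always opts out. From then on, her beliefs differ only in their marginals, and every menu induces choices that satisfy IC and PC. Hence a menu that is optimal throughout a nonempty open subset of $\Delta^{FSLN}$ is $\Delta$-O rationalizable.

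\begin{theo}[Rationalizable quantities]\label{t:rat} In Theorem~\ref{t:sums}, let $m\geq2$, let $p$ be strictly log-concave, and let $\tau>0$. The valuation can be chosen so that, for every nonempty proper subset $S$, every neighborhood of $p$ contains a nonempty open set of beliefs on which $q^S$ is the only optimal menu. These $2^m-2$ menus are thus $\Delta$-O rationalizable. If the subset sums of $w$ are distinct, they award the most efficient type $2^m-2$ different quantities.
\end{theo}

\pf Keep the notation of the proof of Theorem~\ref{t:sums}, and put $\hat\theta_i:=i-1/g_i$. In each menu $q^T$ the transfers are $t_i=\sum_{j\geq i}\hat\theta_jd_j$. The principal's profit from type $i$ is therefore
\[
\pi_i^T=C_i+\ell_i(x^T)-\eta a_i(x_i^T)^2/p_i,\qquad
\ell_i(x):=\psi_ix_i-\sum_{j\geq i}\hat\theta_j(x_j-x_{j+1}),
\]
where $C_i$ does not depend on $T$. For $i<m$,
\[
\ell_i-\ell_{i+1}=(\psi_i-\hat\theta_i)x_i-(\psi_{i+1}-\hat\theta_i)x_{i+1}.
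\]
Here $\psi_1=\hat\theta_1$ and $\psi_{i+1}>\hat\theta_i$. By induction, each of $x_2,\ldots,x_m$ is a linear combination of $\ell_1,\ldots,\ell_m$.

Fix $S$. Let $\lambda_j:=1/|S|$ for $j\in S$ and $\lambda_j:=-1/(m-|S|)$ otherwise. The $\lambda_j$ sum to zero, so $\sum_j\lambda_jy_j=\sum_j\lambda_j(y_j-y_1)$ is a linear function of $x_2,\ldots,x_m$ alone. It therefore equals $\sum_ih_i\ell_i(x)$ for some $h\in\mathbb R^m$. Among the menus $q^T$, it is uniquely maximized at $T=S$.

Neither $h$ nor $x^T$ depends on $\eta$. For small $\eta$, then, $T=S$ is also the unique maximizer of $\sum_ih_i\pi_i^T$. Fix one $\eta$ that works for all $S$.

Consider the belief proportional to $p+sh$ for small $s>0$. The menus $q^T$ are tied under $p$, so $q^S$ now strictly beats the other $q^T$. It still strictly beats each of the finitely many remaining monotone vectors. These strict inequalities persist on an open set, which we can take inside $\Delta^{FSLN}$ and arbitrarily close to $p$. \epf

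\section{Verifying and Computing Optimal Menus}\label{s:comp}

\subsection{The Length of an Optimality Condition}

A first-order condition establishes optimality from a few values of $v$, using concavity to control the others. The following definition retains only this feature.

\begin{defin}[Certificate] Fix an optimal menu of an admissible problem. A set $C\subseteq D$ is a \emph{certificate} for it if the menu stays optimal under every valuation that agrees with $v$ on $C$ and keeps the problem admissible.
\end{defin}

For $\kappa<1$, the conditions $\Delta^+v(q_i)\leq\varphi_i\leq\Delta^-v(q_i)$ of FS give a certificate with at most $3m$ elements.

\begin{theo}[Certificates]\label{t:cert} (i) Every optimal menu of an admissible problem has a certificate with at most $m(2\cdot4^m+1)$ elements.

(ii) Suppose that the subset sums in Theorem~\ref{t:sums} are distinct. An arbitrarily small change of the valuation gives an admissible problem with a unique optimal menu, all of whose certificates have at least $2^m-1$ elements.
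\end{theo}

\pf (i) Doignon's theorem states that if finitely many convex sets in $\mathbb R^n$ have no common integer point, then some subfamily of at most $2^n$ sets has none.

Let $K\subseteq[0,b]^m\times[0,mb]^m$ be the polytope defined by IC and PC, and let $\Pi^*$ be the optimal profit. For each integer point $c=(q,t)$ of $K$, define an affine function $f_c$ as follows. In the $i$th term of the expected profit, replace $v$ by the line through its values at $q_i$ and at one adjacent quantity. Then $f_c(c)\leq\Pi^*$. So $K$ and the half-spaces $\{f_c>\Pi^*\}$ have no common integer point.

By Doignon's theorem, we can select at most $4^m$ points $c$ so that every integer point of $K$ satisfies $f_c\leq\Pi^*$ for one of them. Let $C$ consist of the quantities used to define these functions and the quantities of the optimal menu. A concave valuation that agrees with $v$ on $C$ lies weakly below all the selected lines on $D$. Under it, no feasible menu earns more than $\Pi^*$, and the given menu still earns $\Pi^*$.

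(ii) Raise $v$ by a small $\delta>0$ at $q_1^\emptyset$. The intervals $W_i$ are disjoint and the subset sums are distinct, so no other $q^S$ uses this quantity. Thus $q^\emptyset$ becomes the only optimal menu. Suppose that $C$ omits $q_1^S$ for some $S\neq\emptyset$. Raising the valuation by $2\delta$ at $q_1^S$ leaves it unchanged on $C$ and makes $q^S$ better than $q^\emptyset$. Both changes preserve admissibility for small $\delta$, because the inequalities in Lemma~\ref{l:val} that ensure it are strict. \epf

In Example~\ref{x:binary}, a certificate thus needs $\Omega(b/\log b)$ quantities. The dynamic program in Appendix D of FS reads the whole valuation. In the worst case, no exact method that learns $v$ by evaluating it can read less by more than a logarithmic factor.

\subsection{Distortion at the Top}

The valuations used so far are piecewise quadratic. We now show that a single quadratic does not make the problem easy. Call a maximizer of $v(q)-\theta_1q$ over $D$ an \emph{efficient quantity} of type 1.

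\begin{theo}[Hardness]\label{t:hard} Given positive integers $s_1,\ldots,s_n$ in binary, one can compute in polynomial time an admissible problem with $4n$ equally likely types, rational type-specific offsets, and a quadratic valuation with rational coefficients, such that:
\begin{enumerate}
\item no type is indifferent between two distinct contracts;
\item type 1 has a unique efficient quantity $z_1$;
\item every optimal menu has $|q_1-z_1|=\min_{\sigma\in\{-1,1\}^n}\big|\sum_j\sigma_js_j\big|$.
\end{enumerate}
Consequently, with data in binary, it is NP-hard to find an optimal menu or to decide whether the optimal menus are efficient at the top.
\end{theo}

\pf The last sentence follows from the rest, because deciding whether the minimum is zero is the NP-complete problem \textsc{Partition} (Karp, 1972).

\medskip\noindent\textbf{The problem.} Let $m:=4n$ and $B:=2\sum_js_j+8m+1$. Let $u_j$ be whichever of $s_j+100^{n+1-j}B$ and $s_j+(100^{n+1-j}+1)B$ is odd. Put $H_j:=(4j-3)(4j-1)u_j$. Then $u_j>100B$ and $u_j>24u_{j+1}$, so $H_{j+1}\leq H_j/2$. Define
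\[
g_1:=B,\qquad g_{4j-2}:=(4j-1)u_j,\qquad g_{4j}:=(4j-3)u_j,\qquad g_i:=H_1\ \text{ for odd }i\geq3.
\]
All $g_i$ are odd and lie in $[B,H_1]$. Let $e_i:=2$ if $i\equiv1\pmod4$, and $e_i:=1$ otherwise. In~\eqref{e:frac} we get
\[
\psi_i=2i-1-ie_i/g_i+(i-1)e_{i-1}/g_{i-1},\qquad|\psi_i-\varphi_i|<1/4.
\]
With $P:=(H_1g_1\cdots g_m)^2\geq H_1^4$, set
\[
v(q):=(\psi_m+1)q-q^2/P,\qquad z_i:=P(\psi_m+1-\psi_i)/2,\qquad z_{m+1}:=0.
\]

For $i<m$,
\[
\frac{2(z_i-z_{i+1})}{g_i}=\frac P{g_i}\left(2-\frac{(i+1)e_{i+1}}{g_{i+1}}+\frac{2ie_i}{g_i}-\frac{(i-1)e_{i-1}}{g_{i-1}}\right).
\]
Every $P/(g_ig_l)$ is an odd integer. So the right side is an even integer for odd $i$. It is an odd integer for even $i$, since then $e_{i-1}+e_{i+1}=3$. Also, $2z_m/g_m=P/g_m$ is odd. Hence
\begin{equation}\label{e:parity}
z_i-z_{i+1}\in g_i\mathbb Z\ \text{ for odd }i,\qquad z_i-z_{i+1}\in g_i(\mathbb Z+\tfrac12)\ \text{ for even }i.
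\end{equation}
There are $2n$ even indices, so $z_1$ is an integer. Put $b:=z_1+B$, $\tau:=1/(bP)$, and $\varepsilon_i:=e_i/g_i+\tau$. All these numbers can be computed in polynomial time, and part 1 holds because $0<\tau<1/(bH_1)$.

We have $\Delta^+v(q)=1-2/B-(2q+1-2z_1)/P$. This never equals 1, since $2P/B$ is even. It falls by $2/P$ per unit, lies in $(0,1)$ at $q=b-1$, and equals $\psi_m+1-1/P>\varphi_m$ at $q=0$. Moreover $\varepsilon_i<3/B<1/\varphi_m$. So the problem is admissible. Up to a constant, $v(q)-\theta_1q$ equals $\tau q-(q-z_1)^2/P$. Since $\tau<1/P$, part 2 follows.

\medskip\noindent\textbf{Restricting the steps.} With $x:=q-z$, the principal minimizes
\[
\Lambda(q):=\sum_ix_i^2+P\sum_ii\,\langle e_id_i/g_i\rangle.
\]
Suppose that $\Lambda(q)<H_1^2/2$. Each $d_i$ is then a multiple of $g_i$, for otherwise $\Lambda(q)\geq P/H_1$. Thus $x$ satisfies~\eqref{e:parity} in place of $z$. For odd $i\geq3$ we get $x_i=x_{i+1}$, for otherwise $x_i^2+x_{i+1}^2\geq H_1^2/2$.

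Apply Lemma~\ref{l:helmert} to $(x_2,x_4,\ldots,x_m)$ with weights $(1,2,\ldots,2)$, so that $A_r=2r-1$. It gives
\[
\Lambda(q)=x_1^2+\sum_{r=1}^{2n}\omega_ry_r^2,\qquad x_2=\sum_{r=1}^{2n}\omega_ry_r.
\]
Here $\omega_r=2/((2r-1)(2r+1))$ for $r<2n$, and $\omega_{2n}=1/(4n-1)$. In particular, $\omega_{2j-1}=2u_j/H_j$ and $\omega_{2j}\geq\omega_{2j-1}/5$. With $y_0:=0$, the remaining restrictions read
\[
x_1-x_2\in B\mathbb Z,\qquad y_r-y_{r-1}\in H_j(\mathbb Z+\tfrac12)\quad\text{for }r\in\{2j-1,2j\}.
\]

\noindent\textbf{Reduction to signs.} Call $y$ \emph{signed} if, for some $\sigma\in\{-1,1\}^n$, we have $y_{2j-1}=\sigma_jH_j/2$ and $y_{2j}=0$ for all $j$. Every signed vector gives $\sum_r\omega_ry_r^2$ the same value
\[
E:=\sum_j\omega_{2j-1}H_j^2/4\leq\tfrac29H_1^2.
\]
Every other permitted $y$ gives more than $E+B^2$. To see this, suppose first that all $y_{2j}$ vanish. Then each $y_{2j-1}$ lies in $H_j(\mathbb Z+\frac12)$ and some $|y_{2j-1}|\geq3H_j/2$. The excess over $E$ is at least $4u_jH_j>B^2$.

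Otherwise, take the first $j$ with $y_{2j}\neq0$. Then $|y_{2l-1}|\geq H_l/2$ for $l\leq j$, and $|y_{2j}|\geq H_j$. For $l>j$ we have $\omega_{2l-1}\leq\omega_{2j}$ and $H_l\leq2^{j-l}H_j$. So the excess is at least
\[
\omega_{2j}H_j^2-\sum_{l>j}\omega_{2l-1}H_l^2/4\geq\tfrac{11}{12}\,\omega_{2j}H_j^2\geq\tfrac{11}{30}\,u_jH_j>B^2.
\]

For a signed vector, $x_2=\sum_j\sigma_ju_j\equiv\sum_j\sigma_js_j\pmod B$. Since $B>2\sum_js_j$, the smallest permitted $|x_1|$ is attained at $x_1=\sum_j\sigma_js_j$. This choice gives an integer vector $q$ with
\[
\Lambda(q)=E+\Big(\sum_j\sigma_js_j\Big)^2<E+B^2<H_1^2/2.
\]
It is monotone, because $|x_i|<H_1$ and $z_i-z_{i+1}>P/4>2H_1$. It also has $q_1\leq b$. Hence every optimal menu comes from a signed vector and minimizes $(\sum_j\sigma_js_j)^2$, which proves part 3. \epf

\section{Discussion and Conclusion}\label{s:disc}

Table~\ref{tab} compares the model of FS with the worst case over admissible problems with $m$ types.

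\begin{table}[h!]
\centering
\begin{tabular}{l|c|c}
 & FS, $b<\gamma<\infty$ & Type-specific offsets, any $\kappa$\\ \hline
Optimal quantities of one type & At most 2 & Between $2^m$ and $4^m$\\
Rationalizable quantities of type 1 & 1 & At least $2^m-2$\\
Shortest certificate & At most $3m$ & Between $2^m-1$ and $m(2\cdot4^m+1)$\\
Finding an optimal menu & $m$ bisections & NP-hard
\end{tabular}
\caption{Small offsets versus large offsets.\label{tab}}
\end{table}

Exponential multiplicity requires both of our departures from FS. Type-specific offsets with $\kappa<1$ leave their objective unchanged, and a common offset $1/\gamma$ with integer $\gamma\leq b$ gives at most linear multiplicity. We have determined the order of the exponent but not the bases. We do not know where the truth lies between $2^m$ and $4^m$, or between $2^{\kappa/3}$ and $30^\kappa$.

Our lower bounds concern exact optimality, which is what equilibrium and rationalizability require. They use valuations that are nearly linear over long ranges, and they do not show that much profit is at stake. The last sum in~\eqref{e:Pi} lies between $0$ and $\kappa$, so a principal who follows the first-order conditions of FS loses at most $\kappa$ dollars. Likewise, Theorem~\ref{t:hard} needs $b$ in binary, since dynamic programming on~\eqref{e:Pi} takes $O(mb^2)$ arithmetic operations. For moderate $\kappa$, the first-order conditions remain a good guide to profit, even where they no longer identify the quantities that an optimizing principal offers.

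\appendix

\section{Two Tools for the Constructions}\label{a:tools}

The first tool is the weighted Helmert transformation, written in terms of steps.

\begin{lem}\label{l:helmert} Let $a_1,\ldots,a_n>0$ and $A_i:=a_1+\cdots+a_i$. Put $\omega_i:=1/A_i-1/A_{i+1}$ for $i<n$, and $\omega_n:=1/A_n$. For $x\in\mathbb R^n$, set $x_{n+1}:=0$ and $y_i:=\sum_{j\leq i}A_j(x_j-x_{j+1})$. Then
\[
\sum_ia_ix_i^2=\sum_i\omega_iy_i^2,\qquad x_1=\sum_i\omega_iy_i.
\]
\end{lem}

\pf Let $\xi_j:=x_j-x_{j+1}$, so that $x_i=\sum_{j\geq i}\xi_j$. Note that $\sum_{i\geq j}\omega_i=1/A_j$. Expand both sides of the first identity over ordered pairs $(j,l)$. The coefficient of $\xi_j\xi_l$ is $A_{\min\{j,l\}}$ on the left and $A_jA_l/A_{\max\{j,l\}}$ on the right, and these agree. Likewise, $\sum_i\omega_iy_i=\sum_j\xi_j=x_1$. \epf

The second tool prescribes the curvature of $v$ separately near each type's quantities.

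\begin{lem}\label{l:val} Let $p$ be full-support and log-concave. Let $\psi_1,\ldots,\psi_m$ satisfy $|\psi_i-\varphi_i|\leq1/4$ and $\psi_1<1$. Let $W_m,\ldots,W_1$ be closed intervals of positive length with integer endpoints, placed from left to right in $[0,b]$ so that each of the $m+1$ gaps has length at least $\varphi_m+2$. Let $z_i\in W_i$ and $0<c_i<(1-\psi_1)/(2b)$.

Then there is a concave $v$ on $[0,b]$ that satisfies Assumption~\ref{as:v} with all inequalities strict, has $\Delta^+v(0)>\varphi_m$, and satisfies
\[
L_i(q):=v(z_i)+\psi_i(q-z_i)-v(q)\geq c_i(q-z_i)^2\qquad\text{for all }i\text{ and }q\in[0,b],
\]
with equality on $W_i$.
\end{lem}

\pf Define a marginal value $U$ by $U(x):=\psi_i-2c_i(x-z_i)$ on $W_i$, by
\[
U(0):=\varphi_m+1,\qquad U(\min W_1-1):=1,\qquad U(b):=1/4,
\]
and by linear interpolation elsewhere. Call these three points and the endpoints of the intervals \emph{knots}. Put $v(q):=\int_0^qU$.

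Let $\zeta:=1-\psi_1\leq1/4$. On $W_i$ we have $|U-\psi_i|<\zeta$, and $\psi_{i+1}-\psi_i>1/2$ by~\eqref{e:phi}. So $U$ is positive and strictly decreasing. On the unit segment just left of $W_1$, it falls by at most $\zeta$. Every other segment outside the intervals has length at least $\varphi_m+1$, which exceeds the total fall of $U$. Hence all slopes of $U$ lie in $(-1,0)$, and so do the second differences of $v$.

It follows that $\Delta^+v(0)>U(0)-1/2>\varphi_m$ and $\Delta^+v(b-1)<U(b)+1/2<1$. Since $U$ crosses the level 1 at an integer, $\Delta^+v$ never equals 1.

At every knot outside $W_i$ we have $|U-\psi_i|\geq\zeta>2c_ib$. So the piecewise linear function $\psi_i-2c_i(x-z_i)-U(x)$ is nonpositive to the left of $W_i$, zero on $W_i$, and nonnegative to its right. Integrating it from $z_i$ to $q$ gives the claim about $L_i$. \epf

\section{Common Offsets}\label{a:common}

\noindent\textsc{Proof of Proposition~\ref{p:common}. }\textbf{A relaxed problem.} Choose pairs $X_j=(q_j,s_j)\in D\times\mathbb Z$ to maximize
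\[
\sum_jp_j\big(v(q_j)-\varphi_jq_j+s_j\big)\quad\text{subject to}\quad\rho_1\geq\cdots\geq\rho_m\geq0,\qquad\rho_j:=q_j-\gamma s_j.
\]
With $s_{m+1}:=0$, the constraints say that $s_j-s_{j+1}\leq d_j/\gamma$. For monotone $q$, the best choice is therefore $s_j=\sum_{l\geq j}k_l$, which yields $\Pi(q)$.

Replacing $X_j$ by $X_{j+1}$ is feasible, and so is the reverse replacement. Adding the two resulting optimality inequalities gives $(\varphi_{j+1}-\varphi_j)(q_j-q_{j+1})\geq0$. So every solution is monotone, and the solutions correspond exactly to the optimal menus.

Any two solutions satisfy $|q_j-q_j'|\leq\gamma$. For if $q_j'>q_j+\gamma$, add $(\gamma,1)$ to $X_j$ and subtract it from $X_j'$. This changes neither $\rho_j$ nor $\rho_j'$, and by strict concavity it raises the sum of the two objectives.

\medskip\noindent\textbf{The upper bound.} Order pairs by increasing $\rho$, breaking ties by decreasing $s$. Among pairs whose quantities differ by at most $\gamma$, a higher pair has a weakly lower $s$. Indeed, $\rho'>\rho$ gives $\gamma(s'-s)<q'-q\leq\gamma$.

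Let $\wedge$ and $\vee$ denote the type-by-type minimum and maximum in this order. Replacing two feasible lists by their minimum and maximum preserves feasibility and the sum of their objectives. So the solutions are closed under both operations, and there is a least solution $X^0$.

Let $T$ be the map that lowers every $s_j$ by one. It preserves the order and lowers the objective by one. For a solution $X$, consider the lists
\[
X\wedge TX^0\qquad\text{and}\qquad T^{-1}X\vee X^0=T^{-1}(X\vee TX^0).
\]
They are feasible and their objectives sum to twice the optimum, so both are solutions.

Fix a type $i$. As long as $X_i$ is above $(TX^0)_i$, pass to the second list. This keeps $q_i$ and lowers $\rho_i$ by $\gamma$. Then pass to the first list, which keeps $X_i$. Thus every optimal quantity of type $i$ occurs in a solution between $X^0$ and $TX^0$.

Pick one such solution for each optimal quantity, sort them by their $i$th pair, and replace each by the maximum of itself and its predecessors. This gives a chain of solutions with the same $i$th pairs. Along the chain, each $s_j$ is nonincreasing and lies in $\{s_j^0-1,s_j^0\}$. So at most $m+1$ vectors $s$, and hence at most $m+1$ vectors $k$, occur. Lemma~\ref{l:same} gives the bound $2m+2$.

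\medskip\noindent\textbf{The lower bound.} For $m=1$, use Theorem~\ref{t:sums} with $\tau=0$. For $m\geq2$, let $\delta$ be a large odd integer and $\gamma:=m\delta$. Put $\psi_j:=\varphi_j-1/\gamma$ for $j<m$, and $\psi_m:=\varphi_m+F_{m-1}/(\gamma p_m)$. Take
\[
W_m:=\left[\tfrac{\delta-1}2,\ \gamma-\tfrac{\delta-1}2\right],\qquad W_j:=3(m-j)\gamma+j\delta+[0,\gamma]\quad(j<m).
\]
Let $z_j$ be the midpoint of $W_j$, and let $b:=\max W_1+\gamma$. For large $\delta$ and then small $\eta$, Lemma~\ref{l:val} applies with $c_j=\eta/p_j$ and gives an admissible problem. By~\eqref{e:Pi}, the principal minimizes
\[
\Lambda(q):=\sum_jp_jL_j(q_j)+\sum_{j<m}F_j\langle d_j/\gamma\rangle-\lfloor q_m/\gamma\rfloor.
\]

In the proof of Lemma~\ref{l:val}, we have $U\leq\psi_m$ at $\max W_m$. The next knot lies in $[\gamma,4\gamma]$ and has $U\leq\psi_m-1/4$. Integrating from $\max W_m$ to $\gamma$ gives $L_m(\gamma)\geq(\delta-1)^2/(128m\delta)$, whatever $\eta$ is. For large $\delta$, convexity of $L_m$ then gives $p_mL_m(q)\geq2q/\gamma$ for all $q\geq\gamma$. So $\Lambda(q)\geq1$ if $q_m\geq\gamma$. If $q_m<\gamma$ and some $d_j$ with $j<m$ is not a multiple of $\gamma$, then $\Lambda(q)\geq p_1/\gamma$.

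In the remaining case, $q_m=r<\gamma$, every $q_j$ is congruent to $r$ modulo $\gamma$, and $\Lambda(q)\geq\eta\sum_j(q_j-z_j)^2$. Suppose that $l\delta\leq r\leq(l+1)\delta$, where $0\leq l<m$. Since $z_j\equiv j\delta-\gamma/2\pmod\gamma$, the deviations $q_j-z_j$ of least absolute value are, in some order,
\[
r+\gamma/2-h\delta,\qquad h=l+1,\ldots,l+m.
\]
They have spacing $\delta$ and mean $r-(l+\frac12)\delta$. Their sum of squares is therefore $m(r-(l+\frac12)\delta)^2$ plus a constant that depends on neither $r$ nor $l$.

As $\delta$ is odd, the integer minimizers are the $2m$ numbers $r=(l+\frac12)\delta\pm\frac12$. For each of them, every $q_j$ lies in $W_j$. So $q$ is monotone and the bound on $\Lambda$ holds with equality. For small $\eta$, the common value of $\Lambda$ at these menus is below $p_1/\gamma$. Hence type $m$ has exactly $2m$ optimal quantities. \epf

\section*{References}
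\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{3pt}

Baes, M., T. Oertel, and R. Weismantel (2016). Duality for mixed-integer convex minimization. \textit{Mathematical Programming} 158, 547--564.

Baron, D. and R. Myerson (1982). Regulating a monopolist with unknown costs. \textit{Econometrica} 50, 911--930.

Basu, A., M. Conforti, G. Cornu\'ejols, R. Weismantel, and S. Weltge (2017). Optimality certificates for convex minimization and Helly numbers. \textit{Operations Research Letters} 45, 671--674.

Bell, D. (1977). A theorem concerning the integer lattice. \textit{Studies in Applied Mathematics} 56, 187--188.

Bria\'nski, M., A. Lassota, K. Pek\'arkov\'a, M. Pilipczuk, and J. Reuter (2025). On integer programs that look like paths. arXiv:2510.22430.

Chen, X., I. Diakonikolas, D. Paparas, X. Sun, and M. Yannakakis (2014). The complexity of optimal multidimensional pricing. \textit{ACM-SIAM Symposium on Discrete Algorithms}.

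Conitzer, V. and T. Sandholm (2004). Self-interested automated mechanism design and implications for optimal combinatorial auctions. \textit{ACM Conference on Electronic Commerce}.

Doignon, J.-P. (1973). Convexity in cristallographical lattices. \textit{Journal of Geometry} 3, 71--85.

Francetich, A. and B. C. Schipper (2026). Screening with discrete types and discrete contracts. arXiv:2510.20921, version of October 6, 2026.

Karp, R. (1972). Reducibility among combinatorial problems. In \textit{Complexity of Computer Computations}, Plenum, 85--103.

Lancaster, H. O. (1965). The Helmert matrices. \textit{American Mathematical Monthly} 72, 4--12.

Murota, K. (2003). \textit{Discrete Convex Analysis}. SIAM.

Mussa, M. and S. Rosen (1978). Monopoly and product quality. \textit{Journal of Economic Theory} 18, 301--317.

Scarf, H. (1977). An observation on the structure of production sets with indivisibilities. \textit{Proceedings of the National Academy of Sciences} 74, 3637--3641.

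Scarf, H. (1986). Neighborhood systems for production sets with indivisibilities. \textit{Econometrica} 54, 507--532.

\endgroup

\end{document}
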